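# Absolute regularity and functional central limit theorems for the sieve bootstrap with little or no smoothing

Claude

*Autonomous unpublished manuscript*

We consider the autoregressive sieve bootstrap of order $p\to\infty$ for a sample of size $n$ from a linear process, with residuals smoothed at bandwidth $h\ge0$. Bickel and Bühlmann (1999) proved a weak form of mixing for the smoothed bootstrap process and left open whether it is strong-mixing.

We show that under their assumptions it is even absolutely regular, uniformly in $n$. For the customary choices of $p$ and $h$ we obtain the optimal mixing rate. For bounded innovations and moderate $p$, the critical bandwidth is $p/n$ up to logarithmic factors. We also prove a functional central limit theorem which allows exponentially large function classes and any summable polynomial decay of the coefficients, and which covers the unsmoothed bootstrap.

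*Keywords:* absolute regularity; AR($\infty$); bracketing; empirical process; Hellinger distance; linear process; smooth bootstrap; strong-mixing

## 1. Introduction

The autoregressive sieve bootstrap goes back to Kreiss (1992) and Bühlmann (1997). It is designed for a stationary real-valued process with the two representations

$$X_t-\mu=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \sum_{j\ge0}\phi_j(X_{t-j}-\mu)=\varepsilon_t,\qquad \psi_0=\phi_0=1,\tag{1.1}$$

where the $\varepsilon_t$ are i.i.d. and centred. For smooth functions of means the method is well understood, also outside model (1.1); see Kreiss *et al.* (2011). Non-smooth statistics call for empirical process theory, and hence for bounds on the dependence of the bootstrap process which do not deteriorate with the sample size.

To this end Bickel and Bühlmann (1999), henceforth BB, smoothed the residuals. Their main result, Theorem 3.2, establishes $\nu$-mixing, which bounds covariances of sufficiently regular functions of finitely many coordinates. From it they derived a functional central limit theorem for classes with polynomial bracketing numbers. They left open whether the smoothed process is strong-mixing.

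Doukhan and Neumann (2008, Remark 3) record the question again. They prove weak dependence, in the sense of Doukhan and Louhichi (1999), for the bootstrap of an autoregression of fixed order. Franke *et al.* (2002) obtain absolute regularity for a nonparametric autoregressive bootstrap, also of fixed order. In regression with independent errors, Neumeyer and Van Keilegom (2019) show that residual processes can be bootstrapped without smoothing. We know of no uniform classical mixing result for growing order, and of no empirical process limit theorem for the unsmoothed sieve bootstrap.

Suppose that $|\phi_j|=O(j^{-a})$. We prove the following.

- Under the assumptions of BB the bootstrap process is uniformly absolutely regular. Their $\nu$-mixing bound extends to all bounded measurable functions, with more than twice the exponent (Corollary 3.1).
- For the customary orders and bandwidths, the mixing coefficient at lag $k$ is of order at most $k^{3/2-a}$. This exponent cannot be improved, even for the process (1.1) itself (Theorems 3.2 and 3.3).
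- BB require $h\ge cp(\log n/n)^{1/2}$. For bounded innovations and $p=o(n^{1/3})$ we need only $h\gg p\log^2n/n$, and the conclusion can fail for $h\le p/(n\log^2n)$ (Theorems 3.1 and 3.3).
- The bootstrap is consistent for the empirical process on $\mathbb R^q$ for every $a>1$ and every $q$, with or without smoothing. Corollary 4.1 of BB needs smoothing and, already for $q=1$, $a>82$. Much larger function classes are also covered (Theorem 4.1).

## 2. The sieve bootstrap with and without smoothing

Let $X_1,\dots,X_n$ be a sample from (1.1) with mean $\bar X$. Choose an order $p=p(n)$, a centred probability density $K$ and a bandwidth $h=h(n)\ge0$. Put $N=n-p$.

(1) Compute the Yule–Walker estimates $\hat\phi_1,\dots,\hat\phi_p$, and set $\hat\phi_0=1$ and $\hat\phi_j=0$ for $j>p$. Form the residuals $\hat\varepsilon_t=\sum_j\hat\phi_j(X_{t-j}-\bar X)$, $p<t\le n$, and their mean $\hat\mu$.

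(2) For $t\in\mathbb Z$ let $\varepsilon_t^*=\hat\varepsilon_{i(t)}-\hat\mu+h\xi_t$. Here the $i(t)$ are uniform on $\{p+1,\dots,n\}$, the $\xi_t$ have density $K$, and all are independent.

(3) Let $\{X_t^*\}$ be the stationary solution of $\sum_j\hat\phi_j(X^*_{t-j}-\bar X)=\varepsilon_t^*$. We write it as $X_t^*=\bar X+\sum_{j\ge0}\hat\psi_j\varepsilon^*_{t-j}$.

For $h>0$ this is the scheme of BB, and $h=0$ gives the ordinary sieve bootstrap. An asterisk refers to the conditional law given the sample. The power series with coefficients $\phi,\psi,\hat\phi,\hat\psi$ are denoted by $\Phi,\Psi,\hat\Phi,\hat\Psi$.

The results are simplest for ARMA processes. The coefficients $\beta^*(k)$ of absolute regularity are defined in Section 3.

**Corollary 2.1.** *Let $\{X_t\}$ be a causal and invertible ARMA process whose innovations have a finite fourth moment and a density of bounded variation. Let $K$ be Gaussian, $p\to\infty$, $p=O(\log n)$ and $h\to0$.*

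(i) *If $h\ge n^{-c}$ for some $c<1$, there are $C<\infty$ and $\rho<1$ such that $\mathbb P[\beta^*(k)\le C\rho^k\ \forall k]\to1$.*

(ii) *The empirical process of $\{X_t\}$ and, in probability, its bootstrap version converge weakly to the same Gaussian limit. Here $h=0$ is allowed.*

The proof is at the end of Section 4.

## 3. Mixing property of the bootstrap process

### 3.1. Uniform absolute regularity

Let $d_V(Q_1,Q_2)=\sup_A|Q_1(A)-Q_2(A)|$. The coefficient $\beta(k)$ is the $d_V$-distance between the joint law of $(\{X_t\}_{t\le0},\{X_t\}_{t\ge k})$ and the product of its two marginals. We write $\beta_d(k)$ when the future is cut down to $(X_k,\dots,X_{k+d-1})$.

The strong-mixing coefficient is at most $\beta(k)$. The $\nu$-mixing coefficient of BB, for any classes of functions of $d_1$ past and $d_2$ future coordinates, is at most $\beta_{d_2}(k)$.

We call the bootstrap process *uniformly absolutely regular* if there is a deterministic sequence $\bar\beta(k)\to0$, not depending on $n$, such that

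$$\mathbb P[\beta^*(k)\le\bar\beta(k)\ \forall k\ge1]\to1\qquad(n\to\infty).$$

Throughout, "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $n$, $k$ or the sample. The symbol $R_n$ denotes a function of the sample which is $O_P(1)$ and does not depend on $k$. All three may change from line to line.

### 3.2. Assumptions and main results

An integrable function $f$ has bounded variation if $\int|f(x+u)-f(x)|\,dx\le C|u|$ for all $u$. We assume the following.

- **(B1)** Model (1.1) holds, $\Phi$ has no zero in $|z|\le1$, and $|\phi_j|=O(j^{-a})$ with $a>1$.
- **(B2)** The innovations have a density $f_\varepsilon$ of bounded variation, and $\varepsilon_t\in L^s$ for some $4\le s\le\infty$.
- **(B3)** $p\to\infty$ and $p\log n=o(n^{1/2})$.
- **(B4)** $K$ has bounded variation, mean zero and finite variance, and $0\le h\to0$.

Assumptions (A1)–(A4) of BB with $s\ge4$ imply (B1)–(B4), and also

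$$a>2,\qquad p^{2a-2}\log n=o(n),\qquad h\ge cp(\log n/n)^{1/2}.\tag{3.1}$$

(Our $a$ is their $\beta$, and their (A4) requires a positive integer below $a-1$.) Reading $s/(s+1)$ as $1$ when $s=\infty$, put

$$\zeta_n=\frac{p\log n}{n},\qquad \eta_n=\Big(\frac{\log n}{nh}\Big)^{s/(s+1)}+\zeta_n,\qquad \delta_n^2=\eta_n\,p\log n+\min\Big\{\frac{p^3}{n},\frac{p^2\log n}{nh}\Big\}.$$

**Theorem 3.1.** *Assume (B1)–(B4) with $a>3/2$, $h>0$ and $\eta_n\to0$, and fix $d\ge1$. Then w.h.p., for all $k\ge1$,*

$$\beta^*(k)\le\min\{Ck^{3/2-a}+R_n\delta_n,\ Cn^2e^{-k/p}\},\tag{3.2}$$

$$\beta_d^*(k)\le Ck^{1/2-a}+R_n\eta_n^{1/2}.\tag{3.3}$$

*In particular, the bootstrap process is uniformly absolutely regular if $\delta_n\to0$.*

**Corollary 3.1.** *Assume (B1)–(B4) and (3.1), as is the case in Theorem 3.2 of BB. Then the bootstrap process is uniformly absolutely regular, and for each $d$*

$$\mathbb P[\beta_d^*(k)\le Ck^{-2(a-1)/5}\ \forall k\ge1]\to1.$$

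**Remark 3.1.** The exponent of BB for $\nu$-mixing depends on a regularity index $\lambda$ of the test functions. It is below $(a-1)/5$ for $\lambda\le1$, which covers all their examples, and it tends to zero as the number of coordinates grows. BB also bound $h$ from below by a negative power of $p$ and suspect that this is unnecessary. Theorem 3.1 confirms their suspicion.

**Theorem 3.2.** *Assume (B1)–(B4) with $h>0$.*

(i) *Let $a>3/2$, $p=O(n^{1/(2a)})$ and $\eta_n=O(h^2)$. Let $K$ be absolutely continuous with $K'$ of bounded variation. Then*

$$\sup_{k\ge1}k^{a-3/2}\beta^*(k)=O_P(1).$$

(ii) *Let the $\phi_j$ decay geometrically, $p=O(\log n)$ and $h\ge n^{-c}$ for some $c<1$. Then there is $\rho<1$ such that w.h.p. $\beta^*(k)\le C\rho^k$ for all $k$.*

**Remark 3.2.** The condition $\eta_n=O(h^2)$ holds whenever $h\ge n^{-1/4}$. Part (i) therefore covers the Gaussian kernel with $h\asymp n^{-1/5}$ and $p\asymp n^{1/(2a)}$, the choice discussed in Remark 3.3 of BB.

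The next theorem shows that the rate is sharp and the bandwidth condition nearly so.

**Theorem 3.3.** *Let $\varepsilon_t$ be uniform on $[-1,1]$, and assume (B3) and (B4).*

(i) *Let $a>3/2$ and $\phi_j=c_0j^{-a}$ for $j\ge1$, with $0<\sum_{j\ge1}\phi_j<1$. There is $c>0$ such that, for each $k\ge1$, $\beta(k)\ge ck^{3/2-a}$ and w.h.p. $\beta^*(k)\ge ck^{3/2-a}$.*

(ii) *Let $X_t=\varepsilon_t$, let $K$ vanish outside $[-1,1]$, and let $\log^2n\le p\le n^{1/7}$. If $h\le p/(n\log^2n)$, then $\beta^*(k)\to1$ in probability for each $k\ge1$.*

**Remark 3.3.** For bounded innovations and $p=o(n^{1/3})$, we have $\delta_n\to0$ as soon as $nh/(p\log^2n)\to\infty$. In the setting of (ii), the critical bandwidth is thus $p/n$ up to logarithmic factors. We do not determine these factors, and we do not claim that our upper limits on $p$ are necessary.

The proofs are in Section 5.

## 4. Sieve bootstrap and central limit theorems

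### 4.1. General empirical process

Fix $q\ge1$. Let $\mathbf X_t=(X_{t-q+1},\dots,X_t)$ have law $P$, and let $\mathbf X_t^*$ have law $P^*$. For a class $\mathcal F$ of Borel functions $\mathbb R^q\to[-1,1]$ define

$$Z_n(f)=n^{-1/2}\sum_{t=q}^n\{f(\mathbf X_t)-Pf\},\qquad Z_n^*(f)=n^{-1/2}\sum_{t=q}^n\{f(\mathbf X^*_t)-P^*f\}.$$

Weak convergence in $\ell^\infty(\mathcal F)$ is denoted by $\Rightarrow$. For the bootstrap it holds *in probability* if the bounded Lipschitz distance to the limit tends to zero in outer probability.

A $v$-bracket is a set $\{f:f^-\le f\le f^+\}$, where the end functions $f^\pm$ are Borel, $|f^\pm|\le1$ and $P^*(f^+-f^-)\le v$. As in BB, entropy is measured under the bootstrap law.

- **(B5)** There are constants $C_0$ and $0<\kappa<\kappa_0:=1-1/(2a-1)$ such that, w.h.p., for every $v\in[\zeta_n,1]$ the class $\mathcal F$ is covered by at most $\exp(C_0v^{-\kappa})$ $v$-brackets.

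**Theorem 4.1.** *Assume (B1)–(B5) and one of the following conditions.*

(a) *$h>0$ and $\eta_n\,p\log n=o(n^{-\kappa/2})$.*

(b) *$h\ge0$ and $p\log n=o(n^{1/2-\kappa/4})$. Moreover, the members of $\mathcal F$ and the end functions in (B5) have total variation at most a fixed constant along every line in $\mathbb R^q$.*

*Then $Z_n\Rightarrow Z$, and $Z_n^*\Rightarrow Z$ in probability, where $Z$ is a tight centred Gaussian process with*

$$\operatorname{cov}(Z(f),Z(f'))=\sum_{k\in\mathbb Z}\operatorname{cov}(f(\mathbf X_0),f'(\mathbf X_k)).$$

**Remark 4.1.** With polynomial bracketing numbers, $\kappa$ can be taken arbitrarily small, and then (3.1) implies (a). So Theorem 4.1 contains Theorem 4.3 of BB, whose entropy condition we read as uniform in $n$. It dispenses with their regularity assumption (A6) on the functions and with their inequality linking $a$, $s$, $q$ and the entropy.

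**Example 4.1** *Convex sets.* Let $\mathcal F$ consist of the indicators of the closed convex subsets of a fixed square in $\mathbb R^2$. These sets have a Hausdorff $v$-net of size $\exp(Cv^{-1/2})$ (Bronshtein 1976). Use as end functions the indicators of the inner and outer parallel sets, at distance $2v$, of each element of the net.

The parallel sets are convex, so their indicators have variation at most 2 along lines. The difference of the two sets is covered by $C/v$ squares of side $v$. Each square has $P^*$-mass at most $C(v+\zeta_n)^2$, by Lemma 5.3(ii) and successive conditioning. Hence (B5) holds with $\kappa=1/2$ if $a>3/2$. The unsmoothed bootstrap is then consistent for $p\log n=o(n^{3/8})$.

### 4.2. Empirical process on $\mathbb R^q$

**Corollary 4.1.** *Assume (B1)–(B4) and $p=O(n^c)$ for some $c<1/2$. Then the conclusion of Theorem 4.1 holds for $\mathcal F=\{1_{(-\infty,\mathbf x]}:\mathbf x\in\mathbb R^q\}$. In particular, it holds for $h=0$ and every $a>1$.*

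**Proof.** Cut each axis at $O(1/v)$ points so that every open gap has marginal $P^*$-mass at most $v/q$. The closed and open orthants with corners at these points or at $\pm\infty$ give $O(v^{-q})$ $v$-brackets. Apply Theorem 4.1(b) with small $\kappa$. $\square$

**Proof of Corollary 2.1.** The $\phi_j$ decay geometrically, so Theorem 3.2(ii) and Corollary 4.1 apply. $\square$

## 5. Proofs

The bootstrap innovation law $Q$ is rough when $h$ is small, and it can be far from the true law because of the bias of the autoregressive fit. We compare it instead with a random mixture $\tilde Q$ of translates of $f_\varepsilon$. This mixture absorbs the bias, is as smooth as $f_\varepsilon$, and has squared Hellinger distance $O_P(\eta_n)$ from $Q$. Moreover, the bootstrap process forgets its past after

$$m=\lceil6p\log n\rceil$$

steps, so only $m$ innovations need to be exchanged.

We write $H^2(Q_1,Q_2)=\int(\sqrt{dQ_1}-\sqrt{dQ_2})^2$. Recall that $d_V\le H$, and that $H^2$ is jointly convex and subadditive over products. Norms of power series are those of their coefficient sequences. Assumptions (B1)–(B4) are in force.

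The first lemma is of a familiar kind. For geometric decay on the scale $p$, compare Lemmas 2.3 and 2.5 of Kreiss *et al.* (2011). Put

$$r_n=\|\hat\phi-\phi\|_2+p^{1/2-a},\qquad \psi_j'=\psi_j1_{[j\le p]},\qquad \psi''=\hat\psi-\psi'.$$

**Lemma 5.1.** (i) *$|\psi_j|=O(j^{-a})$.*

(ii) *$\|\hat\phi-\phi\|_2\le C(\sum_{j>p}\phi_j^2)^{1/2}+R_n(p/n)^{1/2}$. Hence $p^{1/2}r_n$ and $\|\hat\phi-\phi\|_1$ are $o_P(1)$.*

(iii) *W.h.p., $\sum_je^{2j/p}(\psi_j'')^2\le Cr_n^2$ and $\sum_je^{j/p}|\psi_j''|\le Cp^{1/2}r_n$.*

**Proof.** (i) By Wiener's lemma, $\psi\in\ell^1$. Let $\Psi_M$ be the partial sum of degree $M$, and fix $M$ so that $A=1-\Psi_M\Phi$ has $\|A\|_1\le1/2$. If $j_1+\dots+j_l=j$, some index is at least $j/l$. So the $j$th coefficient of $A^l$ is at most $Cl(j/l)^{-a}2^{-l}$ in modulus. Now sum over $l$ in $\Psi=\Psi_M\sum_lA^l$.

(ii) The spectral density is bounded above and away from zero, so

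$$\operatorname{var}\Big(\sum_jc_jX_{t-j}\Big)\asymp\|c\|_2^2.\tag{5.1}$$

The theoretical Yule–Walker vector $\phi^{(p)}$ minimizes $\operatorname{var}(\sum_{j\ge1}(c_j-\phi_j)X_{t-j})$ over sequences $c$ vanishing beyond $p$. Hence $\|\phi^{(p)}-\phi\|_2^2\le C\sum_{j>p}\phi_j^2$, and $\|\phi^{(p)}\|_1\le C$.

Let $\hat\gamma,\gamma$ be the sample and true autocovariances, with $p\times p$ matrices $\hat\Gamma,\Gamma$. The fourth-moment formula for linear processes (Brockwell and Davis 1991, Section 7.3) gives $E(\hat\gamma(j)-\gamma(j))^2\le C/n$ uniformly in $j\le p$. Thus $\|\hat\Gamma-\Gamma\|_{\rm op}=O_P(pn^{-1/2})$ and $\|\hat\Gamma^{-1}\|_{\rm op}=O_P(1)$. The $i$th entry of $\hat\Gamma(\hat\phi-\phi^{(p)})$ is $-\sum_{j=0}^p(\hat\gamma-\gamma)(i-j)\phi_j^{(p)}$, which has second moment at most $C/n$. This proves (ii).

(iii) Now let $A=1-\Psi_p\hat\Phi=(\Psi-\Psi_p)\Phi+\Psi_p(\Phi-\hat\Phi)$. This polynomial has degree at most $2p$ and $\|A\|_2\le Cr_n$, so $\|A\|_1\le Cp^{1/2}r_n=o_P(1)$. Inserting the weights $e^{j/p}$ changes these norms by at most a factor $e^2$. The weighted $\ell^1$-norm is submultiplicative, so w.h.p. it is at most $C$ for $\hat\Psi=\Psi_p(1-A)^{-1}$. Apply Young's inequality to $\hat\Psi-\Psi_p=\hat\Psi A$. $\square$

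For $\theta\in\mathbb R^{p+1}$ put

$$e_t(\theta)=\theta_0+(X_t-\mu)+\sum_{j=1}^p\theta_j(X_{t-j}-\mu),\qquad \Delta_t(\theta)=e_t(\theta)-\varepsilon_t.$$

For fixed $\theta$, the variable $\Delta_t(\theta)$ depends only on $\{\varepsilon_i\}_{i<t}$. Let $G_\theta$ be the empirical law of $e_t(\theta)$, $p<t\le n$, and let $\tilde G_\theta$ have density $N^{-1}\sum_tf_\varepsilon(\cdot-\Delta_t(\theta))$.

The residuals correspond to $\hat\theta=((\mu-\bar X)\hat\Phi(1),\hat\phi_1,\dots,\hat\phi_p)$, which satisfies $\|\hat\theta\|_1\le C_1$ w.h.p. We omit $\theta$ from the notation when $\theta=\hat\theta$.

**Lemma 5.2.** *W.h.p., for every $M\ge1$ and all disjoint intervals $I_1,\dots,I_M$,*

$$\sum_{i=1}^M\big(G(I_i)^{1/2}-\tilde G(I_i)^{1/2}\big)^2\le C(M+p)\frac{\log n}n.\tag{5.2}$$

**Proof.** Fix $\theta$, the intervals, and $w=\sum w_i1_{I_i}$ with $|w_i|\le1$. Successive conditioning gives

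$$E\exp\Big\{N\int w\,dG_\theta-N\int(e^w-1)\,d\tilde G_\theta\Big\}\le1.$$

With $x_i=G_\theta(I_i)$ and $y_i=\tilde G_\theta(I_i)$ it follows that

$$\mathbb P\Big[\sum_i\{(x_i-y_i)w_i-y_iw_i^2\}>z/N\Big]\le e^{-z}.$$

Consider the following grid choices:

- $\theta\in(n^{-3}\mathbb Z)^{p+1}$ with $\|\theta\|_1\le C_1$;
- intervals $[x,y)$ with endpoints in $n^{-2}\mathbb Z\cap[-2n,2n]$;
- weights $w_i\in n^{-1}\mathbb Z\cap[-1,1]$.

There are at most $n^{C(M+p)}$ of them. Take $z=(C+1)(M+p)\log n$ and sum over all choices and all $M$. Then w.h.p. the displayed sum never exceeds $z/N$. Rounding the weights changes it by $O(1/n)$, so we may insert $w_i=(x_i-y_i)/\{2(x_i+y_i)\}$, with $0/0=0$. The $i$th term is then at least $(\sqrt{x_i}-\sqrt{y_i})^2/4$. This proves (5.2) for all grid parameters and grid intervals.

W.h.p. $|X_t-\mu|+|\varepsilon_t|\le n^{1/2}$ for $1\le t\le n$. Outside $[-n,n]$ the measure $G$ then has no mass and $\tilde G$ has mass $O(n^{-4})$, so we may assume $I_i\subset[-n,n]$. Round $\hat\theta$ towards zero to a grid parameter $\theta$, so that $|e_t(\theta)-\hat\varepsilon_t|\le n^{-2}$. The sets $I_i'=\{x:n^{-2}\lfloor n^2x\rfloor\in I_i\}$ are disjoint grid intervals, and by (B2)

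$$\sum_i|\tilde G(I_i)-\tilde G_\theta(I_i')|\le CMn^{-2}.$$

The statements $\hat\varepsilon_t\in I_i$ and $e_t(\theta)\in I_i'$ can disagree only if $e_t(\theta)$ is within $2n^{-2}$ of an endpoint of $I_i$. All such points lie in at most $10M$ grid cells, of total $\tilde G_\theta$-mass $O(Mn^{-2})$. Apply the grid result to these cells and use $x\le2y+2(\sqrt x-\sqrt y)^2$. This gives

$$\sum_i|G(I_i)-G_\theta(I_i')|\le C(M+p)\log n/n.$$

Since $(\sqrt x-\sqrt{x'})^2\le|x-x'|$, the triangle inequality yields (5.2). $\square$

Let $K_h$ be the law of $h\xi_t$. The law $Q$ of $\varepsilon_t^*$ is $K_h*G$ shifted by $-\hat\mu$. Define $\tilde Q$ in the same way from $\tilde G$, and let $g$ be its density.

**Lemma 5.3.** (i) *We have $g\le C$, $\|g(\cdot+u)-g\|_1\le C|u|$ and $\|g-f_\varepsilon\|_1=o_P(1)$. W.h.p. the second moments of $Q$ and $\tilde Q$ are at most $C$.*

(ii) *W.h.p., for all intervals $I$, $|Q(I)-\tilde Q(I)|\le C\zeta_n^{1/2}$ and $Q(I)\le C(|I|+\zeta_n)$.*

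(iii) *If $\eta_n\to0$, then $H^2(K_h*G,K_h*\tilde G)\le R_n\eta_n$. This holds for any fixed density $K$ of bounded variation.*

(iv) *Given the sample, there are i.i.d. pairs $(\varepsilon_t^*,\varepsilon_t^\circ)$, with $\varepsilon_t^\circ$ of density $f_\varepsilon$, such that $E^*|\varepsilon_t^*-\varepsilon_t^\circ|+E^*|X_t^*-X_t^\circ|=o_P(1)$. Here $X^\circ$ is the process (1.1) driven by $\varepsilon^\circ$.*

**Proof.** (i) The density $g$ is a mixture of translates of $f_\varepsilon$, which gives the first two bounds. We have $\Delta_t=\hat\theta_0+\sum_{j\ge1}(\hat\phi_j-\phi_j)(X_{t-j}-\mu)$. By Lemma 5.1 and Minkowski's inequality, $(N^{-1}\sum|\Delta_t|^s)^{1/s}=o_P(1)$, with the maximum if $s=\infty$. Hence $\hat\mu=o_P(1)$, and the moment bounds follow. Also

$$\|g-f_\varepsilon\|_1\le C\Big(N^{-1}\sum|\Delta_t|+h+|\hat\mu|\Big).\tag{5.3}$$

(ii) Lemma 5.2 with $M=1$ gives these bounds for $G$ and $\tilde G$. Convolution preserves them.

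(iii) First convolve $G$ and $\tilde G$ with the uniform law on an interval of length $b$. The resulting $H^2$ is the average, over translates of a partition of $\mathbb R$ into intervals of length $b$, of the corresponding sum in (5.2). At most $2L/b+2$ of these intervals meet $[-L,L]$. The others contribute at most $R_nL^{-s}$, because the $s$th absolute moments of $G$ and $\tilde G$ are $O_P(1)$. So, simultaneously for all $b$,

$$H^2\le C(L/b+p)\log n/n+R_nL^{-s}.$$

Next write $K=\int_0^\infty1_{[K>y]}\,dy$. By the coarea formula, almost every level set is, up to a null set, a finite union of intervals, and their number integrates to half the variation of $K$. Thus $K$ is a mixture of uniform laws on intervals $I$, with a mixing measure under which $|I|^{-1}$ is integrable. By convexity, the last bound holds for $K_h$ with $b$ replaced by $h$. Take $L=(nh/\log n)^{1/(s+1)}$. If $s=\infty$, take a constant $L$ such that w.h.p. both laws are supported in $[-L,L]$.

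(iv) By (i) and (ii), $Q$ converges weakly in probability to the law of $\varepsilon_t$, with bounded second moments. Use the quantile coupling, together with $\|\hat\psi-\psi\|_1+|\bar X-\mu|=o_P(1)$. $\square$

### 5.1. Upper bounds for the mixing coefficients

**Proof of Theorem 3.1.** *Step 1: reduction to a shift.* As in Gorodetskii (1977) and Pham and Tran (1985), we turn the influence of the past into a shift of the future innovations. For $t\ge k$ put

$$Y_t=\sum_{j\ge t}\hat\psi_j\varepsilon^*_{t-j},\qquad u_t=\sum_{i=0}^{t-k}\hat\phi_iY_{t-i}.$$

These variables depend only on $\{\varepsilon_i^*\}_{i\le0}$, and $Y_t=\sum_{j=0}^{t-k}\hat\psi_ju_{t-j}$. Therefore

$$X_t^*-\bar X=\sum_{0<i<k}\hat\psi_{t-i}\varepsilon_i^*+\sum_{i=k}^t\hat\psi_{t-i}(\varepsilon_i^*+u_i),\qquad t\ge k.$$

Let $D(u)$ be the $d_V$-distance between $Q^{\otimes\mathbb N}$ and its translate by $u$. Given the past innovations, the law of the future is within $D(u)$ of the fixed law obtained by setting $u=0$. Hence

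$$\beta^*(k)\le2E^*D(u).\tag{5.4}$$

Split $u=u'+u''$ by substituting $\hat\psi=\psi'+\psi''$ in $Y_t$. By Lemma 5.1, the two parts of $Y_t$ have $L^2$-norms at most $Ct^{1/2-a}1_{[t\le p]}$ and $Cr_ne^{-t/p}$. Since $\|\hat\phi\|_1\le C$ and $\hat\phi_i=0$ for $i>p$, we obtain w.h.p.

$$\begin{gathered}E^*\|u'\|_1\le Ck^{3/2-a},\qquad E^*\|u''\|_1\le Cpr_ne^{-k/p},\\ E^*\|u''\|_2^2\le Cpr_n^2,\qquad E^*|u_t|\le Ce^{-t/p}.\end{gathered}\tag{5.5}$$

By (B4), $D(u)\le Ch^{-1}\|u\|_1\le Cn\|u\|_1$. This proves the second bound in (3.2).

*Step 2: exchange of $m$ innovations.* The same estimate shows that the coordinates $t\ge k+m$ contribute $O(n^{-4})$ to (5.4). On the remaining $m$ coordinates, replace $Q$ by $\tilde Q$ in both laws. This costs at most $2m^{1/2}H(Q,\tilde Q)$. Thus

$$\beta^*(k)\le2E^*\tilde D(u)+R_n(m\eta_n)^{1/2},\tag{5.6}$$

where $\tilde D(u)$ is the distance between $\tilde Q^{\otimes m}$ and its translate by $(u_k,\dots,u_{k+m-1})$. The function $\tilde D$ is subadditive and satisfies $\tilde D(u)\le C\|u\|_1$. So $u'$ contributes at most $Ck^{3/2-a}$.

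By Lemma 5.1(ii), either $r_n\le Cp^{1/2-a}$ or $r_n\le R_n(p/n)^{1/2}$. In the first case $u''$ contributes at most $Cp^{3/2-a}e^{-k/p}\le Ck^{3/2-a}$. In the second it contributes at most $R_n(p^3/n)^{1/2}$.

*Step 3: the other bound in the second case.* Let $\nabla_v$ be the difference operator with step $v$. Both $f_\varepsilon$ and $K_h$ are convolution factors of $g$, so $\|\nabla_{-v}\nabla_vg\|_1\le Cv^2/h$. Put $\iota=n^{-6}$ and $\Lambda=\log(1+g/\iota)$, so that $0\le\Lambda\le C\log n$. The inequality $4(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y)$ gives

$$4\|\nabla_v\sqrt{g+\iota}\|_2^2\le\int\nabla_vg\,\nabla_v\Lambda=\int(\nabla_{-v}\nabla_vg)\Lambda\le Cv^2h^{-1}\log n.$$

The function $\sqrt g+\sqrt\iota-\sqrt{g+\iota}$ lies between $0$ and $\min(g,\iota)^{1/2}$. Moreover,

$$\int\min(g,\iota)\le2n^2\iota+\tilde Q(|x|>n^2)\le Cn^{-4}.$$

Hence $\|\nabla_v\sqrt g\|_2^2\le C(v^2h^{-1}\log n+n^{-4})$. Subadditivity of $H^2$ and (5.5) now yield

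$$E^*\tilde D(u'')\le C(pr_n^2h^{-1}\log n+mn^{-4})^{1/2}\le R_n\{p^2\log n/(nh)\}^{1/2}.$$

This completes the proof of (3.2).

*Step 4: conclusion.* For (3.3), only the $d$ coordinates $u_k,\dots,u_{k+d-1}$ matter. Exchanging $Q$ for $\tilde Q$ costs $R_n\eta_n^{1/2}$, and each coordinate satisfies

$$E^*|u_t|\le C(k^{1/2-a}+r_ne^{-k/p})\le Ck^{1/2-a}+R_n\eta_n^{1/2}.$$

Finally, if $\delta_n\to0$, then w.h.p. $R_n\delta_n\le\delta_n^{1/2}$. We may therefore take

$$\bar\beta(k)=Ck^{3/2-a}+\sup_n\min\{\delta_n^{1/2},Cn^2e^{-k/p(n)}\},$$

which tends to zero. $\square$

**Proof of Corollary 3.1.** By (3.1),

$$\eta_n\le C\Big(\frac{\log n}{pn^{1/2}}\Big)^{4/5}+\zeta_n,\qquad \frac{p^2\log n}{nh}\le\frac{Cp\log n}{n^{1/2}}.$$

So $\delta_n\to0$. Put $\gamma=2(a-1)/5>2/5$, so that $p\le n^{1/(5\gamma)}\le n^{1/2}$ for large $n$. For fixed $M$ and $k\le Mp\log n$,

$$k^\gamma\eta_n^{1/2}\le(\log n)^C\big(p^{\gamma-2/5}n^{-1/5}+p^{\gamma+1/2}n^{-1/2}\big)\to0.$$

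For these $k$ the claim follows from (3.3). For the remaining $k$ it follows from the second bound in (3.2), if $M$ is large. $\square$

**Proof of Theorem 3.2.** (i) The derivative $K'$ is a constant multiple of the difference of two densities of bounded variation. Apply Lemma 5.3(iii) to each. The density $\hat g$ of $Q$ then satisfies $\|\hat g'-g'\|_1\le R_nh^{-1}\eta_n^{1/2}$. Hence $\|\hat g'\|_1\le R_n$ and $D(u)\le R_n\|u\|_1$. The condition on $p$ gives $r_n\le R_np^{1/2-a}$. Now use (5.4) and (5.5).

(ii) Take $c_1>0$ so small that $\phi$ and $\psi$ belong to the Banach algebra with norm $\sum e^{c_1j}|c_j|$, and that $e^{c_1p}p^{1/2}\|\hat\phi-\phi\|_2=o_P(1)$. The latter is possible by Lemma 5.1(ii). Then $\hat\phi\to\phi$, and hence $\hat\psi\to\psi$, in probability in this algebra. So w.h.p. $E^*\|u\|_1\le Ce^{-c_1k}$. By (5.4) and (5.6) there is $c_2>0$ such that w.h.p.

$$\beta^*(k)\le Ce^{-c_1k}+\min\{n^{-c_2},Cne^{-c_1k}\}\le Ce^{-c_1c_2k/(1+c_2)}.\qquad\square$$

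### 5.2. Lower bounds for the mixing coefficients

**Proof of Theorem 3.3(i).** Take $\mu=0$ and $T=Mk$, where $M$ is a large integer. Consider the following event, which is determined by the past and the future:

$$B=\Big\{\max_{T<t\le2T}\Big|\sum_{i\le0}\phi_{t-i}X_i+\sum_{i=k}^t\phi_{t-i}X_i\Big|>1\Big\}.$$

Note that $\mathbb P[|\varepsilon_t+v|>1]=\min(|v|/2,1)$.

Under the joint law, the expression inside the modulus is $\varepsilon_t-\sum_{0<i<k}\phi_{t-i}X_i$. The last sum is independent of $\varepsilon_t$, and by (5.1) its $L^2$-norm is at most $Ck^{1/2}T^{-a}$. So $B$ has probability at most $CM^{-1/2}T^{3/2-a}$.

To obtain the product law, take the past from an independent copy $X'$. The expression becomes $\varepsilon_t+V_t$, where

$$V_t=\sum_{i\le0}\phi_{t-i}X_i'-\sum_{i<k}\phi_{t-i}X_i.$$

The $V_t$ are independent of $\{\varepsilon_t\}_{t>T}$, and $\|V_t\|_2\asymp T^{1/2-a}$ by (5.1). As linear forms in i.i.d. bounded centred variables they satisfy $\|V_t\|_4\le C\|V_t\|_2$, and hence $\|V_t\|_1\ge c\|V_t\|_2$. With $S=\sum_{T<t\le2T}|V_t|$, the probability of $B$ is at least

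$$E(1-e^{-S/2})\ge ES/2-ES^2/8\ge cT^{3/2-a}-CT^{3-2a}.$$

Fixing $M$ large enough gives $\beta(k)\ge ck^{3/2-a}$.

The coefficient $\beta(k)$ is a supremum of distances between finite-dimensional laws, and $d_V$ is lower semicontinuous under weak convergence. Lemma 5.3(iv) therefore gives $\beta^*(k)\ge\beta(k)/2$ w.h.p. $\square$

**Proof of Theorem 3.3(ii).** We construct a function which recognizes the fine structure of $Q$, and use it to test whether a past and a future belong together. Put $b=p/(n\log^2n)$, so that $h\le b$ and $nb\ge1$.

Lemma 5.1 and its proof give $\|\hat\theta\|_1=O_P(pn^{-1/2})$ and $\hat\phi_p=-\hat\gamma(p)/\gamma(0)+O_P(p^{3/2}/n)$. The martingale central limit theorem for $\sum_t\varepsilon_t\varepsilon_{t-p}$ shows that $n^{1/2}\hat\phi_p$ is asymptotically standard normal. In particular,

$$|\hat\phi_p|^{-1}=O_P(n^{1/2}).\tag{5.7}$$

*Step 1: the test function.* Let $w(x)=\sin(\pi x)1_{[|x|\le1]}$. For each cell $[(4i-2)b,(4i+2)b]$ contained in $[-1/2,1/2]$ put

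$$w_i(x)=w(x/b-4i),\qquad v_i(x)=Ew_i(x+h\xi_0),\qquad T_i(\theta)=\sum_{t=p+1}^nv_i(e_t(\theta)).$$

The function $v_i$ vanishes outside its cell and satisfies $|v_i|\le1$ and $\int v_i=0$. Also $\int v_i^2\ge cb$. Indeed, $b^{-1}\int v_i^2$ is a continuous function of $h/b\in[0,1]$, and Fourier transformation shows that it never vanishes.

For fixed $\theta$ with $\|\theta\|_1\le1/2$, the conditional density of $e_t(\theta)$ given the past equals $1/2$ throughout $[-1/2,1/2]$. Hence the vectors $(v_i(e_t(\theta)))_i$ are i.i.d. in $t$ and centred. We get $ET_i^2\ge cnb$ and $ET_i^4\le C(nb)^2$, so $E\sum_i|T_i|\ge c(n/b)^{1/2}$.

Changing one of these vectors changes $\sum_i|T_i|$ by at most 2. By the bounded differences inequality, the sum falls below half its mean with probability at most $e^{-c/b}$. As $1/b\gg p\log n$, we may take a union bound over $\theta\in(n^{-3}\mathbb Z)^{p+1}$ with $\|\theta\|_1\le1/2$. Rounding $\hat\theta$ to this grid changes the sum by $O(1)$.

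Thus the function $\chi=\sum_i\operatorname{sign}(T_i(\hat\theta))\,w_i$ satisfies w.h.p.

$$\bar\chi:=E^*\chi(\varepsilon_0^*+\hat\mu)=N^{-1}\sum_i|T_i(\hat\theta)|\ge c(nb)^{-1/2}=cp^{-1/2}\log n.\tag{5.8}$$

Moreover $|\chi|\le1$, its Lipschitz constant is at most $\pi/b$, and $|\int_I\chi|\le2b$ for every interval $I$.

*Step 2: the joint law.* Let $U_t=X_t^*-\bar X$. W.h.p. this process is bounded by 2. For a sequence $x$ put

$$S(x)=\sum_{t=k}^p\chi\Big(\hat\mu+\sum_{j=0}^p\hat\phi_jx_{t-j}\Big).$$

Let $B$ be the set of pairs $(\{x_t\}_{t\le0},\{x_t\}_{t\ge k})$ for which some filling $x_1,\dots,x_{k-1}\in n^{-2}\mathbb Z\cap[-2,2]$ gives $S(x)\ge p\bar\chi/2$.

The variable $S(U)$ is a sum of $p-k+1$ bounded i.i.d. terms with mean $\bar\chi$, and $p\bar\chi^2\to\infty$. Rounding $U_1,\dots,U_{k-1}$ changes it by $O(p/n)$. By Chebyshev's inequality, the joint law gives $B$ probability $1-o_P(1)$.

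*Step 3: the product law.* Let $b'=n^{-2/3}$ and $\tilde U_t=U_t+(b'-h)\xi_t$. Given all earlier draws, $\tilde U_t$ has the bootstrap innovation law for bandwidth $b'$, shifted by at most $2\|\hat\theta\|_1$. By Lemma 5.3(iii) and (5.3), this law is within $R_nn^{-1/6}\log n$ of the uniform law in $d_V$. As $p\le n^{1/7}$, the law of $(\tilde U_{1-p},\dots,\tilde U_0)$ is within $o_P(1)$ of that of $p$ independent uniform variables.

Replacing the past of $U$ by that of $\tilde U$ changes $S$ by at most $Cp\|\hat\theta\|_1b'/b=o_P(p\bar\chi)$. It therefore suffices to fix the future, let $x_{1-p},\dots,x_0$ be independent and uniform, and bound the probability that some filling gives $S\ge p\bar\chi/4$.

Fix a filling, and reveal $x_0,x_{-1},\dots$ in this order. The terms $t=p,p-1,\dots,k$ of $S$ are then revealed one at a time. Each contains one new variable, $x_{t-p}$, with coefficient $\hat\phi_p$. Its conditional mean is thus at most $b/|\hat\phi_p|$, which is $o_P(\bar\chi)$ by (5.7) and (5.8).

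Azuma's inequality bounds the probability of $S\ge p\bar\chi/4$ by $\exp(-cp\bar\chi^2)\le\exp(-c\log^2n)$. There are at most $(5n^2)^{k-1}$ fillings. So the product law gives $B$ probability $o_P(1)$, and $\beta^*(k)\to1$ in probability. $\square$

### 5.3. Proof of Theorem 4.1

We split the empirical process into a martingale part and a sum of conditional expectations, in the spirit of Wu (2008) and Phandoidaen and Richter (2021). Here the conditional expectations are not uniformly smooth, and for $h=0$ they need not be continuous. The comparison with $\tilde Q$ repairs this.

Fix a constant $V$. Call a Borel function $f$ *admissible* if $|f|\le V$ and, in case (b), its variation along every line is at most $V$. Constants may depend on $V$ and $q$. By enlarging $V$ we may treat differences and squares of admissible functions as admissible.

Let $\rho_n=H(Q,\tilde Q)$ in case (a) and $\rho_n=\zeta_n^{1/2}$ in case (b). With $R_n$ from Lemma 5.1(ii), put

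$$\omega_n=m^{1/2}\rho_n+n^{1/2}\zeta_n+R_npn^{-1/2}.$$

In both cases $n^{\kappa/4}\omega_n=o_P(1)$.

Choose sets of samples, with probability tending to one, on which (B5) and the bounds of Lemmas 5.1 and 5.3 hold. Choose them so that $n^{\kappa/4}\omega_n$ and the $o_P(1)$ terms of these lemmas tend to zero uniformly. It suffices to prove weak convergence along an arbitrary sequence of samples from these sets, and we fix such a sequence.

Write $E_t$ for conditional expectation given the bootstrap innovations up to time $t$. Let $B$ be the lower triangular Toeplitz matrix formed from $\hat\psi_0,\dots,\hat\psi_{q-1}$. Then

$$\mathbf X_t^*=B\{(\varepsilon^*_{t-q+1},\dots,\varepsilon_t^*)'+W_t\},\qquad W_t=\text{const.}+\sum_{j\ge q}c_j\varepsilon^*_{t-j},$$

where $|c_j|\le C\sum_{0\le i<q}|\hat\psi_{j-i}|$. By Lemma 5.1, the tails $A(J)=\sum_{j\ge J}|c_j|$ satisfy

$$A(J)\le C(J^{1-a}+\omega_n)\quad(J\ge q),\qquad A(m)\le Cn^{-6}.\tag{5.9}$$

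We have $E_{t-q}f(\mathbf X_t^*)=\tilde f(W_t)+r_f(W_t)$, where

$$\tilde f(w)=\int f(B(x+w))\,\tilde Q^{\otimes q}(dx),\qquad r_f(w)=\int f(B(x+w))\,(Q^{\otimes q}-\tilde Q^{\otimes q})(dx).$$

For admissible $f$,

$$\begin{gathered}|\tilde f(w)-\tilde f(w')|\le C|w-w'|,\qquad |r_f|\le C\rho_n,\\ |r_f(w)-r_f(w')|\le C(\zeta_n+n|w-w'|).\end{gathered}\tag{5.10}$$

The first bound follows from Lemma 5.3(i). In case (a) the others follow from $d_V\le H$, (B4) and $h^{-1}\le n$. In case (b), change one coordinate at a time. The integrals of a function of variation $V$ under two laws on $\mathbb R$ differ by at most $V$ times their largest discrepancy on half-lines. Lemma 5.3(ii) bounds this discrepancy, both between $Q$ and $\tilde Q$ and between $Q$ and a translate of $Q$.

Next, $P^*f=E^*\tilde f(W_0)+O(\rho_n)$. The last expectation is the integral of $f$ under the law of $B(\tilde\varepsilon+W_0)$, where $\tilde\varepsilon\sim\tilde Q^{\otimes q}$ is independent of $W_0$. This law converges to $P$ in $d_V$. Indeed, $g\to f_\varepsilon$ in $L^1$, the matrix $B$ and the law of $W_0$ converge to their counterparts for (1.1), and invertible affine maps act continuously on $L^1(\mathbb R^q)$. Thus, for every $V$,

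$$\sup\{|P^*f-Pf|:f\text{ admissible}\}\to0.\tag{5.11}$$

Put $S_J(f)=n^{-1/2}\sum_{t=q}^n\{E_{t-J}f(\mathbf X_t^*)-P^*f\}$.

**Lemma 5.4.** *For each $\vartheta>0$ there are a constant $C$ and events $\mathcal E_n$ with $\mathbb P^*[\mathcal E_n]\ge1-\vartheta$ such that, for all admissible $f$, $q\le J\le n$ and $x\ge1$,*

$$\mathbb P^*\big[\mathcal E_n,\ |S_J(f)|>Cx(J^{1-a}+\omega_n)\big]\le4e^{-x^2},\tag{5.12}$$

$$\mathbb P^*\big[\mathcal E_n,\ |Z_n^*(f)|>C\{x(JP^*f^2)^{1/2}+x(J^{1-a}+\omega_n)+Jx^2n^{-1/2}\}\big]\le10e^{-x^2}.\tag{5.13}$$

*The same holds for the process (1.1), with $\omega_n=0$.*

**Proof.** For $i\le-n$ let $l_i=\sum_{t=q}^n|c_{t-i}|$, so that $\sum l_i^2\le nA(n)^2$. Let $\mathcal E_n$ be the event on which

$$\sum_{-n<i\le n}(1+\varepsilon_i^{*2})\le Cn,\qquad \sum_{i\le-n}l_i^2(1+\varepsilon_i^{*2})\le CnA(n)^2,$$

$$\sum_{t=q}^n\sum_{j\ge m}|c_j|(1+|\varepsilon^*_{t-j}|)\le Cn^{-5}.$$

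By Markov's inequality it has the required probability if $C$ is large.

Let $W_t^{(m)}$ be $W_t$ without the terms $j\ge m$. We split $S_J(f)$ into the centred contributions of $\tilde f(W_t)$, of $r_f(W_t^{(m)})$ and of $r_f(W_t)-r_f(W_t^{(m)})$.

The first contribution is $n^{-1/2}\sum_{i\le n}D_i$, with martingale differences

$$D_i=\sum_t(E_i-E_{i-1})\tilde f(W_t),\qquad |D_i|\le C(1+|\varepsilon_i^*|)\sum_t|c_{t-i}|,$$

where both sums run over $\max(q,i+J)\le t\le n$. On $\mathcal E_n$ we have $\sum_i(D_i^2+E_{i-1}D_i^2)\le CnA(J)^2$. As in Bercu and Touati (2008), the inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives, for all real $\lambda$,

$$E^*\exp\Big\{\lambda\sum_iD_i-\frac{\lambda^2}2\sum_i(D_i^2+E_{i-1}D_i^2)\Big\}\le1.$$

(The infinite sum is handled by Fatou's lemma.) So on $\mathcal E_n$ the first contribution is at most $CxA(J)$ in modulus, outside probability $2e^{-x^2}$.

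The second contribution is a normalized sum of centred $m$-dependent variables bounded by $C\rho_n$. Apply Hoeffding's lemma within each residue class modulo $m$, and Hölder's inequality across the classes. This gives the bound $Cxm^{1/2}\rho_n$ outside probability $2e^{-x^2}$.

On $\mathcal E_n$ the third contribution is at most $Cn^{1/2}\zeta_n$, by (5.10). Together with (5.9), these bounds prove (5.12).

Now let $d_t=f(\mathbf X_t^*)-E_{t-J}f(\mathbf X_t^*)$ and $U=\sum_tE_{t-J}f^2(\mathbf X_t^*)$. For $|\lambda|\le1/(2V)$,

$$E_{t-J}e^{\lambda d_t}\le\exp\{\lambda^2E_{t-J}f^2(\mathbf X_t^*)\}.$$

Iterating within residue classes modulo $J$ and using Hölder's inequality, we get $E^*\exp\{(\lambda\sum d_t-\lambda^2U)/J\}\le1$. So for each such $\lambda>0$ we have $|\sum d_t|\le\lambda U+Jx^2/\lambda$ outside probability $2e^{-x^2}$.

By (5.12) for $f^2$, on $\mathcal E_n$ and outside probability $4e^{-x^2}$,

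$$U\le\bar U:=nP^*f^2+Cn^{1/2}x(J^{1-a}+\omega_n).$$

The choice $\lambda=\min\{1/(2V),x(J/\bar U)^{1/2}\}$ gives $|\sum d_t|\le2x(J\bar U)^{1/2}+2VJx^2$. After division by $n^{1/2}$, the second term of $\bar U$ produces the geometric mean of $Jx^2n^{-1/2}$ and $x(J^{1-a}+\omega_n)$, which is at most their sum. Since $Z_n^*(f)=n^{-1/2}\sum d_t+S_J(f)$, this proves (5.13).

For the process (1.1), the same proof applies with $Q=\tilde Q$ and $r_f=0$, and the third condition in $\mathcal E_n$ is dropped. $\square$

**Proof of Theorem 4.1.** *Stochastic equicontinuity.* By (B5) and (5.11), $\mathcal F$ also has bracketing entropy $O(v^{-\kappa})$ in $L^1(P)$, with admissible end functions. In particular it is totally bounded in $L^1(P)$.

Fix $\vartheta>0$ and an integer $l_0\ge1$. Let $v_l=2^{-l}$, and choose $L$ with $\vartheta/2<n^{1/2}v_L\le\vartheta$. For large $n$ we have $v_L\ge\zeta_n$. For $l_0\le l\le L$, assign to each $f\in\mathcal F$ a $v_l$-bracket $[f_l^-,f_l^+]$ from (B5). Then

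$$Z_n^*(f_L^-)-\vartheta\le Z_n^*(f)\le Z_n^*(f_L^+)+\vartheta.$$

We use the following links:

- at each level $l>l_0$, the functions $f_l^+-f_{l-1}^+$;
- at level $L$, also the functions $f_L^+-f_L^-$;
- at level $l_0$, the functions $f_{l_0}^+-(f')_{l_0}^+$ with $P|f-f'|\le v_{l_0}$.

Level $l$ has at most $2\exp(2C_0v_l^{-\kappa})$ links. For large $n$ each has $P^*$-second moment at most $8v_l$; at level $l_0$ this uses (5.11).

Apply (5.13) to these links with $x^2=(2C_0+1)v_l^{-\kappa}$ and $J=q+\lfloor v_l^{-1/(2a-1)}\rfloor$. Both $(Jv_l)^{1/2}$ and $J^{1-a}$ are then of order $v_l^{\kappa_0/2}$. Outside probability $\vartheta+20\sum_{l\ge l_0}\exp(-v_l^{-\kappa})$ we obtain

$$\begin{aligned}\sup_{P|f-f'|\le v_{l_0}}|Z_n^*(f)-Z_n^*(f')|&\le2\vartheta+C\sum_{l=l_0}^L\big(v_l^{(\kappa_0-\kappa)/2}+\omega_nv_l^{-\kappa/2}+n^{-1/2}v_l^{\kappa_0-\kappa-1}\big)\\&\le2\vartheta+C\big(v_{l_0}^{(\kappa_0-\kappa)/2}+n^{\kappa/4}\omega_n+n^{-(\kappa_0-\kappa)/2}\big).\end{aligned}$$

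Here $C$ depends on $\vartheta$ but not on $l_0$. Let $n\to\infty$, then $l_0\to\infty$, then $\vartheta\to0$. This proves asymptotic equicontinuity of $Z_n^*$, and the same argument applies to $Z_n$.

*Finite-dimensional convergence.* By the Cramér–Wold device it suffices to treat one admissible $f$. We use the following case of the theorem of Hannan (1973). Let $y_t$ be a stationary, square-integrable, causal function of an i.i.d. sequence with $\sum_{j\ge0}\|(E_0-E_{-1})y_j\|_2<\infty$. Then its covariances are absolutely summable, and $n^{-1/2}\sum_{t=1}^n(y_t-Ey_t)$ is asymptotically normal with their sum as variance.

For $y_t=f(\mathbf X_t)$ the $j$th norm is $O(j^{-a})$, by the first bound in (5.10) applied to the process (1.1). Hence $Z_n(f)\to Z(f)$ in distribution.

Now use the coupling of Lemma 5.3(iv) with its joint filtration, and mark quantities computed from $X^\circ$ by a circle. Put $y_t=f(\mathbf X_t^*)-f(\mathbf X_t^\circ)$. If $f_1$ is smooth with compact support, then $|f-f_1|$ is admissible for some $V$. So (5.11) and the coupling give

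$$\limsup_nE^*|y_t|\le2P|f-f_1|.$$

The right-hand side can be made arbitrarily small, and thus $E^*y_t^2\to0$. We have

$$Z_n^*(f)-Z_n^\circ(f)=n^{-1/2}\sum_{t=q}^n(y_t-E_{t-J}y_t)+S_J(f)-S_J^\circ(f).$$

The first term has second moment at most $JE^*y_t^2$, by orthogonality within residue classes modulo $J$. By (5.12), the other two vanish in probability as first $n\to\infty$ and then $J\to\infty$. Hence $Z_n^*(f)$ has the same limit law as $Z_n(f)$.

Finite-dimensional convergence, total boundedness and asymptotic equicontinuity together imply weak convergence to a tight limit (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.7). $\square$
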